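# One-sided Convergence against an Arbitrary Discriminator in Non-convex Non-concave Min-max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dou and Li observed that in successful GAN training the generator's gradient tends to zero while the discriminator's does not. They proposed a one-sided Minty variational inequality (MVI) condition, and proved that the generator converges under it when the discriminator's learning rate decays to zero. We determine what the condition gives when nothing is assumed about how the discriminator is trained.

Let $d$ be the generator's dimension, $L$ the smoothness constant and $D$ the distance to the solution. With one exact gradient per round, the optimal expected number of rounds with generator gradient above $\varepsilon$, over an infinite run, is $\Theta(d\log(dLD/\varepsilon))$. With two stochastic gradients per round, the optimal average squared gradient after $N$ rounds is $N^{-1/2}$ for $d\ge6$, up to factors polynomial in $d$ and $\log N$. Both algorithms are randomized. In contrast, every deterministic generator, including full-batch Adam, can be made to need exponentially many rounds in $d$. So can every generator that receives only one stochastic gradient per round.

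## 1 Introduction

Generative adversarial networks (GANs) are usually trained by running an Adam-type method [KB15] on both players of a min-max problem. Most of the theory asks for a point at which both gradients are small. Dou and Li [DL21] reported different behavior in their experiments: the generator's gradient vanished and the samples became good, but the discriminator's gradient stayed large. They called this *one-sided convergence*.

To explain it, they proposed the *one-sided MVI condition*. It asks for a generator $x^*$ such that
$$\langle\nabla_x\phi(x,y),\,x-x^*\rangle\ge0\qquad\text{for all }x,y .$$
Under this condition, an extra-gradient version of AMSGrad makes the average of $\|\nabla_x\phi\|^2$ over $N$ iterations $O(d\log N/N)$ with exact gradients.

Their condition concerns only the generator, but their theorem also controls the discriminator. Its learning rate must decay like $1/\sqrt{k}$ in iteration $k$, and with noisy gradients it must wait for batches of size $\Theta(\varepsilon^{-2})$. The main question raised by the observation therefore remains: **can the generator converge while the discriminator never slows down?**

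We answer this question and determine the rates. There are three main contributions.

- **Exact gradients.** We give a randomized generator whose gradient exceeds $\varepsilon$ in only $O(d\log(dLD/\varepsilon))$ rounds in expectation, against any discriminator. We prove a matching lower bound for all algorithms. The rate of [DL21] follows without dual rate decay, extra-gradient steps, bounded iterates or smoothness in $y$.

- **Stochastic gradients.** With batches of size two, we obtain the rate $\mathrm{poly}(d,\log N)/\sqrt N$ against any discriminator, and show that the exponent $1/2$ is optimal. The proof rests on a new inequality: the one-sided MVI condition becomes strict, on average, after a multiple of the squared gradient norm is subtracted from the loss.

- **Necessity.** Without randomization, or with batches of size one, the best possible rate is no better than $N^{-O(1/d)}$.

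So the one-sided MVI condition alone suffices for one-sided convergence, but not for any deterministic method in polynomial time. Our algorithms are cutting-plane methods, and our results concern oracle complexity. We report no experiments.

## 2 Background and Related Works

### 2.1 Min-max Optimization under MVI Conditions

Finding a stationary point of a general smooth constrained min-max problem takes exponentially many queries [BCCH26]. Under the standard two-sided MVI condition, the extra-gradient method needs $O(\varepsilon^{-2})$ iterations [DL15]. This result has adaptive [L+20] and weak-MVI [DDJ21] versions. Heusel et al. [H+17] analyze GAN training with two time scales, and Feng, Ou and Wang [FOW26] study Adam in zero-sum games through a differential equation.

The closest algorithm to our first one is that of Anagnostides, Farina, Sandholm and Zhang [AFSZ25]. For a fixed MVI operator, they use an extra-gradient step to obtain cuts with a positive margin, and then run the ellipsoid method. We use their idea of counting strict cuts by volume. Their step needs two evaluations of the same operator, which a moving discriminator does not allow. The importance of this distinction is known from time-varying bilinear games, where extra-gradient can converge while its single-call variant diverges [F+23].

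### 2.2 Online Learning and Bandit Optimization

Against an arbitrary discriminator, the generator faces an online non-convex problem. Our criterion is the local regret of Hazan, Singh and Zhang [HSZ17] with window length one, which is linear in $N$ for general smooth losses. For a single fixed loss, conditions of MVI type are studied under the name variational coherence; see [OP21].

Our stochastic algorithm borrows several ideas from derivative-free optimization:

- estimating smoothed derivatives from function values [FKM05];
- working in epochs that end with a confident cut [A+13];
- cutting with smoothed gradients while controlling the derivative in the smoothing width [LV16];
- comparing the played distribution with its contraction toward the minimizer [BLE17].

These works use convexity or star-convexity, which we do not have. Lemmas C.1 and C.2 take its place. A squared-gradient term also appears in consensus optimization [MNG17], with the opposite sign.

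### 2.3 Convergence Rates

Table 1 compares the results.

| Generator | Discriminator | Oracle per round | Average squared gradient |
|---|---|---|---|
| AMSGrad-EG-DRD [DL21] | prescribed, decaying rate | exact | $O(d\log N/N)$ |
| AMSGrad-EG-DRD [DL21] | prescribed, decaying rate | $M$ samples | $\tilde O(d/N)+O(1/M)$ |
| PC (ours) | **arbitrary** | exact | $O(d\log(dN)/N)$ |
| PC-SM (ours) | **arbitrary** | 2 samples | $\tilde O(d^9/\sqrt N)$ |
| any | worst case | exact | $\Omega(\min\{1,d\log d/N\})$ |
| any | worst case | $M$ samples | $\Omega(M^{-2}d^{-2}/\sqrt N)$ |
| any deterministic | worst case | exact | $\Omega(N^{-4/(d-2)})$ |
| any | worst case | 1 sample | $\Omega(d^{-2}N^{-4/d})$ |

*Table 1. Rates under the one-sided MVI condition. The four lower bounds are proved in this paper.*

## 3 Main Results

### 3.1 Problem Setting and Assumptions

We consider $\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}\phi(x,y)$, where $\mathcal Y$ is any set. Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, and $c,C$ denote positive absolute constants.

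**Assumption 1.** For every $y$, the gradient $\nabla_x\phi(\cdot,y)$ is $L$-Lipschitz.

**Assumption 2 (One-sided MVI condition).** There is $x^*$ with $\|x^*\|\le D$ such that $\langle\nabla_x\phi(x,y),x-x^*\rangle\ge0$ for all $x,y$.

In round $t$ the generator plays $x_t$ and the discriminator plays $y_t$. The discriminator may know $\phi$, the generator's algorithm and the entire past. It does not see the random bits that the generator draws in round $t$. This covers simultaneous training. It also covers alternating training with any number of discriminator steps between generator steps.

Write $f_t=\phi(\cdot,y_t)$ and $g_t=\nabla f_t(x_t)$. With exact gradients, the generator observes $g_t$. Otherwise it has the following oracle.

**Assumption 3.** At any $(x,y)$, the oracle returns $M$ conditionally independent samples, each with mean $\nabla_x\phi(x,y)$ and norm at most $G$.

We measure performance by
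$$R_N=\sum_{t=1}^N\mathbb E\|g_t\|^2,\qquad N_\varepsilon=\#\{t\ge1:\|g_t\|>\varepsilon\}.$$
The ratio $R_N/N$ is the criterion of [DL21]. Both quantities count every played point, including the perturbations. An *instance* consists of $\phi$, a discriminator and, where relevant, an oracle satisfying the assumptions. We state the algorithms in units where $L=D=1$.

### 3.2 The Perturbed Centroid Method (PC)

A gradient excludes a half-space of candidates for $x^*$, but possibly with zero margin. Algorithm 1 creates a margin by a random perturbation.

> **Algorithm 1: Perturbed Centroid (PC)**
>
> **Input:** accuracy $\varepsilon\in(0,1]$. Set $s=\varepsilon/(9\sqrt d)$ and $K=\mathbb B(0,2)$.
>
> For $t=1,2,\dots$:
> 1. (Perturbation) Let $z_t$ be the centroid of $K$. Draw $u_t$ uniformly from the unit sphere.
> 2. (Gradient evaluation) Play $x_t=z_t+su_t$ and observe $g_t$.
> 3. (Cut) If $g_t\ne0$ and $\langle g_t,u_t\rangle\le-\|g_t\|/(4\sqrt d)$, replace $K$ by $\{x\in K:\langle g_t,x-z_t\rangle\le0\}$.

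**Theorem 3.1 (Main Theorem 1).** *Let Assumptions 1 and 2 hold, with exact gradients.*

*(a) For $0<\varepsilon\le LD$ and every discriminator, PC satisfies*
$$\mathbb E N_\varepsilon\le 32\,d\log\frac{72\,dLD}{\varepsilon}.$$
*With $\varepsilon=LD/\sqrt N$, it satisfies $R_N\le CL^2D^2\,d\log(2dN)$.*

*(b) For every randomized generator and every $0<\varepsilon\le cLD$, there is an instance with*
$$\mathbb E N_\varepsilon\ge c\,d\log\frac{dLD}{\varepsilon}.$$
*For every randomized generator and every $N$, there is an instance with $R_N\ge cL^2D^2\min\{N,d\log d\}$.*

We make three comments.

- The bound on $N_\varepsilon$ is tight up to an absolute constant. The bound on $R_N$ is tight for $d\log d\le N\le d^{O(1)}$. The estimate in [DL21] allows $O(d\varepsilon^{-2}\log N)$ iterations with gradient above $\varepsilon$, even with a slowed discriminator.

- The cost $d\log d$ is present at constant accuracy. It comes from the combination of non-convexity and a moving opponent. If all $f_t$ are convex, gradient descent gives $R_N\le L^2D^2$. If the discriminator pauses for two evaluations, the usual extra-gradient analysis is also dimension-free.

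- There is a variant with $O(d)$ time per round. Keep only a point $z$, initially $0$, and replace each cut by $z\leftarrow z-\frac{\varepsilon}{36d}\,g_t/\|g_t\|$. Appendix A shows that it has $\mathbb EN_\varepsilon=O(d^2L^2D^2/\varepsilon^2)$.

### 3.3 Perturbed Centroid with Second Moments (PC-SM)

With noise, the test in Algorithm 1 cannot be carried out. Averaging over rounds does not repair it, because gradients from different rounds may be large and still cancel. Their squared norms do not cancel. We therefore work with
$$U_t=\Lambda f_t-\|\nabla f_t\|^2$$
for a suitable $\Lambda$. Averaged over a sufficiently regular distribution, $\langle\nabla U_t(x),x-x^*\rangle$ is at least half the average of $\|\nabla f_t\|^2$. Two samples give an unbiased estimate of $\|\nabla f_t\|^2$, so this inequality can be turned into cuts.

Fix a smooth odd function $\chi$ with $0\le\chi'\le1/4$, with $\chi(s)=s/4$ on $[-1,1]$, and with $\chi'=0$ outside $[-2,2]$. Set
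$$\rho=\frac1{32d},\qquad m=\lceil5(d+\log N)\rceil,\qquad p(u)\propto\Big(1+\frac{\|u\|^2}{\rho^2}\Big)^{-m},$$
where $p$ is a probability density on $\mathbb R^d$. We use the $2d$ weights $\omega_{j,\pm}(u)=1\pm\chi(u_j/\rho)$. For large absolute constants $C_1,C_2$, put
$$\kappa=C_1md^2,\quad \Lambda=32\kappa^2,\quad B=C_2\Lambda(G+1)^2,\quad \Delta_n=4B\sqrt{n\log(4dN^3)}.$$

> **Algorithm 2: Perturbed Centroid with Second Moments (PC-SM)**
>
> **Input:** horizon $N$ and bound $G$. Set $K=\mathbb B(0,2)$.
>
> At the start of an epoch, let $z$ be the centroid of $K$ and $A$ the positive definite square root of its covariance. Set $n=0$, and set $\hat P^\omega=0$, $\hat Q^\omega=0$ for all weights $\omega$. In each round:
> 1. (Gradient evaluation) Draw $u\sim p$, play $z+Au$, and receive two samples $\hat g,\hat g'$. Increase $n$ by one.
> 2. (Moment update) For each weight $\omega$, compute
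> $$\hat a=\omega(u)\big[\Lambda A\hat g+\langle\hat g,\hat g'\rangle\nabla\log(\omega p)(u)\big],\qquad \hat b=\langle\hat a,u\rangle+d\,\omega(u)\langle\hat g,\hat g'\rangle .$$
> Add $\hat a$ to $\hat P^\omega$ and $\hat b$ to $\hat Q^\omega$.
> 3. (Cut) If $\hat Q^\omega+(d+3)\Delta_n<\|\hat P^\omega\|/4$ for some $\omega$, choose one such $\omega$. Replace $K$ by $\{x\in K:\langle\hat P^\omega,A^{-1}(x-z)\rangle\le\|\hat P^\omega\|/4\}$ and start a new epoch.

**Theorem 3.2 (Main Theorem 2).** *Let Assumptions 1–3 hold.*

*(a) With $M=2$, for every discriminator, PC-SM satisfies*
$$R_N\le C(G+LD)^2\,d^9\sqrt N\,\log^3(2N).$$

*(b) Let $d\ge6$, $G\ge LD$, $M\ge1$ and $N\ge M^4$. For every randomized generator, there is an instance with*
$$R_N\ge \frac{c\,L^2D^2\sqrt N}{M^2d^2}.$$

For fixed $d$, PC-SM reaches $R_N/N\le\varepsilon^2$ with $\tilde O(\varepsilon^{-4})$ samples. This is the exponent of [DL21], now with constant batch size and an arbitrary discriminator. Our dependence on $d$ is much worse than theirs, and we do not determine its optimal exponent.

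### 3.4 Necessity of Randomization and of the Second Sample

**Theorem 3.3 (Main Theorem 3).**

*(a) Let $d\ge3$ and $s_1,\dots,s_N\in(0,D]$. For every deterministic generator with exact gradients, there is an instance with*
$$\|g_t\|\ge c\,L\,s_t\,N^{-2/(d-2)}\qquad\text{for all }t\le N .$$
*In this instance $\mathcal Y=\mathbb B(0,D)\subset\mathbb R^d$, the function $\phi$ is jointly $L$-smooth and affine in $y$, and the discriminator plays a fixed sequence with $\|y_t\|\le s_t$.*

*(b) Let $d\ge2$, $G\ge LD$ and $M=1$. For every randomized generator and every $N$, there is an instance with $R_N\ge cL^2D^2d^{-2}N^{1-4/d}$.*

By part (a), a discriminator with steps of length at most $2s$ can keep a deterministic generator's gradient above $cLs/4$ for $2^{d-2}$ rounds. This applies to Adam, AMSGrad, and their optimistic and extra-gradient versions. In this sense, some restriction such as dual rate decay is unavoidable for them. The proof also shows that randomization stops helping if the discriminator sees $x_t$ before choosing $y_t$.

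**Remark.** The lower bounds in Theorems 3.1–3.3 use sequences $f_1,f_2,\dots$ fixed in advance. Such a sequence can be produced by ordinary gradient ascent. Take a smooth bump $0\le b\le1$ supported in $(-1/2,1/2)$ with $b(0)=1$, and let
$$\phi(x,y)=y+\sum_t b(y-t)f_t(x),\qquad y\in\mathbb R.$$
Assumptions 1 and 2 are preserved, and $\partial_y\phi(x,t)=1$. Gradient ascent with unit step, started at $y_1=1$, therefore plays $y_t=t$.

## References

[A+13] A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 2013.

[AFSZ25] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

[BCCH26] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.

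[BLE17] S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

[BV04] D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.

[DDJ21] J. Diakonikolas, C. Daskalakis, M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021.

[DL15] C. Dang, G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Comput. Optim. Appl.*, 2015.

[DL21] Z. Dou, Y. Li. On the one-sided convergence of Adam-type algorithms in non-convex non-concave min-max optimization. arXiv:2109.14213.

[F+23] Y. Feng et al. On the last-iterate convergence in time-varying zero-sum games: extra gradient succeeds where optimism fails. *NeurIPS*, 2023.

[FKM05] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

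[FOW26] Y. Feng, W. Ou, X. Wang. Understanding dynamics of Adam in zero-sum games: an ODE approach. arXiv:2605.19392.

[G60] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

[H+17] M. Heusel et al. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*, 2017.

[HSZ17] E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.

[KB15] D. Kingma, J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.

[KLS95] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.

[L01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[L+20] M. Liu et al. Towards better understanding of adaptive gradient algorithms in generative adversarial nets. *ICLR*, 2020.

[LV16] J. C. H. Lee, P. Valiant. Optimizing star-convex functions. *FOCS*, 2016.

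[MNG17] L. Mescheder, S. Nowozin, A. Geiger. The numerics of GANs. *NeurIPS*, 2017.

[OP21] F. Orabona, D. Pál. Parameter-free stochastic optimization of variationally coherent functions. arXiv:2102.00236.

[P94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

## A Proof for the Convergence of PC

By rescaling, we take $L=D=1$ in the upper bounds. In the lower bounds it suffices to build instances in which $L$ and $D$ are absolute constants. A lower bound for a random instance gives one for a fixed instance by averaging.

Call $f$ *coherent* if $\langle\nabla f(x),x-x^*\rangle\ge0$ for all $x$. A smooth coherent function is nondecreasing along rays from $x^*$, so $\nabla f(x^*)=0$.

We use four standard facts. In each, $v$ is a unit vector.

**(F1)** [G60, KLS95, BV04] Let a convex body $K\subset\mathbb R^d$ have centroid $z$ and covariance $A^2$, and put $u=A^{-1}(x-z)$. Then $\|u\|\le d+1$ on $K$. For $\tau\ge0$, the part of $K$ with $\langle v,u\rangle>\tau$ has at least a fraction $1/e-\tau$ of the volume.

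**(F2)** If $u$ is uniform on the unit sphere of $\mathbb R^k$, then
$$\mathbb P\big(|\langle v,u\rangle|\ge 1/(2\sqrt k)\big)\ge3/16,\qquad \mathbb P(|\langle v,u\rangle|>\lambda)\le2e^{-k\lambda^2/2}.$$
The first bound is the Paley–Zygmund inequality. For the second, see [L01].

**(F3)** [L01] If $X$ has the law $\mathcal N(0,\sigma^2I)$ conditioned on a convex set, then $\mathbb P(|\langle v,X-\mathbb EX\rangle|>\lambda)\le2e^{-\lambda^2/(2\sigma^2)}$.

**(F4)** [P94] A sum of $n$ Euclidean martingale differences of norm at most $b$ has norm above $\lambda$ with probability at most $2e^{-\lambda^2/(2nb^2)}$.

**Proof of Theorem 3.1(a).** Let $\gamma=s/(4\sqrt d)=\varepsilon/(36d)$. When a cut is made, coherence gives
$$\langle g_t,x^*-z_t\rangle=\langle g_t,x^*-x_t\rangle+s\langle g_t,u_t\rangle\le-\gamma\|g_t\|.\tag{1}$$
Hence $\mathbb B(x^*,\gamma)\subset K$ at all times. By (F1), each cut multiplies the volume of $K$ by at most $1-1/e$. There are therefore at most $3d\log(2/\gamma)$ cuts.

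Put $\bar g_t=\nabla f_t(z_t)$, which is determined before $u_t$ is drawn. Then $\|g_t-\bar g_t\|\le s$. Call round $t$ *active* if $\|\bar g_t\|\ge8s\sqrt d$. In an inactive round, $\|g_t\|\le9s\sqrt d=\varepsilon$.

In an active round, (F2) and symmetry give $\langle\bar g_t,u_t\rangle\le-\|\bar g_t\|/(2\sqrt d)$ with conditional probability at least $3/32$. We also have $0<\|g_t\|\le\frac98\|\bar g_t\|$. On that event,
$$\langle g_t,u_t\rangle\le-\frac{\|\bar g_t\|}{2\sqrt d}+s\le-\frac{3\|\bar g_t\|}{8\sqrt d}\le-\frac{\|g_t\|}{3\sqrt d},$$
so a cut is made. The expected number of active rounds is thus at most $\frac{32}3\cdot3d\log(72d/\varepsilon)$, as claimed.

Since $\|g_t\|\le\|x_t-x^*\|\le4$, we also have $R_N\le N\varepsilon^2+16\,\mathbb EN_\varepsilon$. This gives the second bound. ∎

For the variant in Section 3.2, (1) shows that each update lowers $\|z-x^*\|^2$ by at least $\gamma^2$. There are at most $\gamma^{-2}$ updates, and the same argument gives $\mathbb EN_\varepsilon\le\frac{32}3\gamma^{-2}$.

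## B Proof for the Optimality of PC

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,1]$ and $S=1$ on $[2,\infty)$. Let $Z(\xi)=1-S(8\|\xi\|)$.

The next lemma builds a coherent function whose gradient is large near a point $z$. In typical directions from $z$, this gradient does not depend on $x^*$.

**Lemma B.1.** *There are absolute constants $r,C_0>0$ with the following property. Let $0<\kappa\le1/16$. Let $n=z-x^*$ satisfy $1\le\|n\|\le3$, and let $v$ be a unit vector with $\langle v,n\rangle\ge C_0\kappa^2$. Put*
$$q_v(\xi)=\tfrac12\|\xi\|^2+rZ(\xi)\langle v,\xi\rangle .$$
*Then there is a coherent $C_0$-smooth function $f$ such that $\nabla f(z+\xi)=\nabla q_v(\xi)$ and $\|\nabla q_v(\xi)\|\ge r/2$ whenever*
$$|\langle v,\xi\rangle|\le\kappa\|\xi\|\quad\text{and}\quad|\langle n,\xi\rangle|\le\kappa\|\xi\|.\tag{2}$$

**Proof.** Translate so that $x^*=0$. Write $x=n+\xi$ and $\mathcal Rf=\langle x,\nabla f(x)\rangle$, so that coherence means $\mathcal Rf\ge0$.

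*The quadratic part.* Let $h=\|n\|^2-\kappa^2-\|x\|^2$ and
$$f_0(x)=\tfrac12S(4\|x\|)\|\xi\|^2-2h_+^2 .$$
This function is $C$-smooth. We have $2\langle x,\xi\rangle=\|\xi\|^2-\kappa^2-h$ and $\mathcal R(-2h_+^2)=8\|x\|^2h_+$. Moreover $8\|x\|^2\ge1/2$ wherever $S(4\|x\|)>0$. Since $S$ is nondecreasing, it follows that
$$\mathcal Rf_0\ge\tfrac12S(4\|x\|)\,(\|\xi\|^2-\kappa^2).\tag{3}$$

*The linear part.* Put $a=\langle v,\xi\rangle$, $b=\langle n,\xi\rangle/\|n\|^2$ and $\varrho^2=a^2+b^2$. Define
$$\psi(\xi)=ab\,S\Big(\frac{\varrho^2}{2\kappa^2\|\xi\|^2}\Big),\qquad\psi(0)=0 .$$
Where the argument of $S$ lies in $[1,2]$, its gradient is $O(1/\varrho)$ and its Hessian is $O(1/\varrho^2)$. To see this, differentiate its logarithm and use $\varrho\le\sqrt2\|\xi\|$. Hence $\|\nabla\psi\|\le C\varrho$ and $\nabla\psi$ is $C$-Lipschitz, uniformly in $\kappa$ and $d$. Set
$$f=f_0+rZ(\xi)(a-\psi),$$
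which is $C$-smooth for $r\le1$.

*Coherence.* If $\|\xi\|\ge1/4$, then $\mathcal Rf=\mathcal Rf_0\ge0$. If $\|\xi\|\le1/4$, then $S(4\|x\|)=1$. So for $1/8\le\|\xi\|\le1/4$, inequality (3) gives $\mathcal Rf\ge3/512-Cr$, which is nonnegative for small $r$.

Now let $\|\xi\|\le1/8$, where $Z=1$, and put $\tau=\langle v,n\rangle$. We have $\mathcal Ra=\tau+a$ and $\mathcal Rb=1+b$. If $\varrho>2\kappa\|\xi\|$, then $\psi=ab$ nearby, and
$$\mathcal R(a-\psi)=\tau(1-b)-2ab\ge\tau/2-2\|\xi\|^2 .$$
Otherwise $\mathcal R(a-\psi)\ge\tau-C\kappa\|\xi\|$. In both cases,
$$\mathcal Rf\ge\tfrac12(\|\xi\|^2-\kappa^2)+r\big(\tau/2-C\kappa^2-C\|\xi\|^2\big).$$
This is nonnegative once $Cr\le1/2$ and $C_0\ge2/r$.

*The gradient under (2).* Here $\|x\|^2\ge\|n\|^2-2\kappa\|\xi\|+\|\xi\|^2\ge\|n\|^2-\kappa^2$, so $\nabla f_0=\xi$. Also $\varrho^2\le2\kappa^2\|\xi\|^2$, so $\psi$ and $\nabla\psi$ vanish. Thus $\nabla f=\nabla q_v$.

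For $\|\xi\|\le1/8$ we have $\|\nabla q_v\|^2=\|\xi+rv\|^2\ge r^2(1-\kappa^2)$. For $\|\xi\|\ge1/8$ we have $\|\nabla q_v\|\ge1/8-Cr\ge r/2$. ∎

**Proof of Theorem 3.1(b).**

*Step 1: an instance that costs $d\log d$ rounds.* Let $d$ be large, $k=\lfloor d/2\rfloor$, $\kappa=d^{-0.4}$ and $T=\lfloor(k/10)\log d\rfloor$. Split $\mathbb R^d=V\oplus W$ orthogonally with $\dim V=k$.

Draw $x_W^*$ uniformly from the unit sphere of $W$. Independently, draw $x_V^*$ from $\mathcal N(0,I_V/(2k))$ conditioned on the unit ball, an event of probability at least $1/2$. Put $x^*=x_V^*+x_W^*$.

Let $v_1,v_2,\dots$ be independent uniform unit vectors in $V$. With $\mathcal F_t$ generated by $(v_j,\sigma_j)_{j\le t}$, define recursively $z_t=\mathbb E[x_V^*\mid\mathcal F_{t-1}]$ and
$$\sigma_t=\begin{cases}\operatorname{sign}\langle v_t,z_t-x_V^*\rangle&\text{if }|\langle v_t,z_t-x_V^*\rangle|\ge C_0\kappa^2,\\0&\text{otherwise.}\end{cases}$$
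If $\sigma_t=0$, let $f_t=0$. Otherwise let $f_t$ be the function of Lemma B.1 for $z=z_t$ and $v=\sigma_tv_t$. The lemma applies because $1\le\|z_t-x^*\|\le\sqrt5$.

*Step 2: all queries are typical.* Consider an ideal run in which the generator receives $\nabla q_{\sigma_tv_t}(x_t-z_t)$ if $\sigma_t\ne0$, and $0$ otherwise. In this run, $\xi_t=x_t-z_t$ is a function of $\mathcal F_{t-1}$ and the generator's random bits. Condition on these. Then $v_t$ and $x_W^*$ are uniform on their spheres, and $x_V^*$ is a Gaussian conditioned on a convex set, with mean $z_t$.

By (F2) and (F3), each of
$$|\langle v_t,\xi_t\rangle|,\qquad|\langle x_W^*,\xi_t\rangle|,\qquad|\langle x_V^*-z_t,\xi_t\rangle|$$
exceeds $\kappa\|\xi_t\|/2$ with probability at most $2e^{-k\kappa^2/8}$. So (2) holds in all rounds $t\le T$ with probability $1-o(1)$. On that event the real and ideal runs agree.

*Step 3: $\sigma_t$ is often nonzero.* Given $v_1,\dots,v_{t-1}$, the point $z_t$ has at most $3^{t-1}$ possible values. The density of $x_V^*$ is at most $2(k/\pi)^{k/2}$, and the unit ball of $V$ has volume at most $(2\pi e/k)^{k/2}$. Therefore, for $t\le T$,
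$$\mathbb P\big(\|z_t-x_V^*\|\le d^{-0.2}\big)\le3^T\cdot2(3d^{-0.2})^k\le2(3d^{-0.09})^k=o(1).$$
Outside this event, (F2) gives $|\langle v_t,z_t-x_V^*\rangle|\ge d^{-0.7}/2\ge C_0\kappa^2$ with probability at least $3/16$. Together with Step 2, this gives an absolute $d_0$ such that
$$\mathbb P(\|g_t\|\ge r/2)\ge1/8\qquad\text{for all }t\le T,\ d\ge d_0 .\tag{4}$$

*Step 4: small $\varepsilon$.* Take $L=D=1$ and draw $x^*$ uniformly from $[0,d^{-1/2}]^d$. In round $t=(j-1)d+i$, where $1\le i\le d$, divide $[0,d^{-1/2}]$ into intervals of length $\ell_j=4^{-j}d^{-1/2}$. Let $I_t$ be the one containing $x_i^*$, and put $f_t(x)=\frac12\operatorname{dist}(x_i,I_t)^2$. This function is coherent and $1$-smooth.

Given the past, $I_t$ is uniform among four adjacent intervals. Every real number is at distance at least $\ell_j$ from one of them. Thus $\mathbb P(\|g_t\|\ge\ell_j)\ge1/4$, and
$$\mathbb EN_\varepsilon\ge\frac d4\Big(\log_4\frac1{\varepsilon\sqrt d}-1\Big).\tag{5}$$

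*Conclusion.* Rescale the first instance to $L=D=1$, and take $c<d_0^{-2}$ small. If $d^{-2}\le\varepsilon\le c$, then $d\ge d_0$ and $\log(d/\varepsilon)\le3\log d$, so (4) gives the claim. If $\varepsilon<d^{-2}$, then $1/(\varepsilon\sqrt d)\ge\sqrt{d/\varepsilon}$, so (5) gives it. The bound on $R_N$ follows from (4) when $d\ge d_0$, and from the first round of Step 4 when $d<d_0$. ∎

## C Proof for the Convergence of PC-SM

For $\theta\ge0$, write $x_\theta=x^*+e^{-\theta}(x-x^*)$. The first lemma says that moving toward $x^*$ must either lower the loss or enlarge the gradient.

**Lemma C.1.** *If $f$ is coherent and $1$-smooth, then for all $x$ and $\theta>0$,*
$$\|\nabla f(x)\|^2\le e^{-\theta}\|\nabla f(x_\theta)\|^2+\frac{4}{1-e^{-\theta}}\big(f(x)-f(x_\theta)\big).$$

**Proof.** The function $k(x)=f(x)-f(x_\theta)$ is nonnegative and $2$-smooth on $\mathbb R^d$. Hence $\|\nabla k\|^2\le4k$. Now apply convexity of $\|\cdot\|^2$ to
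$$\nabla f(x)=e^{-\theta}\nabla f(x_\theta)+(1-e^{-\theta})\frac{\nabla k(x)}{1-e^{-\theta}}.\qquad∎$$

Define the operator $\mathcal D\mu=d\cdot\mu+\langle x-x^*,\nabla\mu\rangle$.

**Lemma C.2.** *Let $f$ be coherent and $1$-smooth, with bounded gradient. Let $\mu$ be a smooth positive probability density with finite first moment. Suppose $|\mathcal D\mu|\le\kappa\mu$ and $|\mathcal D^2\mu|\le\kappa^2\mu$, where $\kappa\ge1$. Then the Lipschitz function $U=32\kappa^2f-\|\nabla f\|^2$ satisfies*
$$\int\langle\nabla U(x),x-x^*\rangle\,\mu\ \ge\ \frac12\int\|\nabla f\|^2\mu .$$

**Proof.** If $x\sim\mu$, then $x_\theta$ has density $\mu_\theta(x)=e^{d\theta}\mu(x^*+e^\theta(x-x^*))$. Its first two derivatives in $\theta$ are $(\mathcal D\mu)_\theta$ and $(\mathcal D^2\mu)_\theta$. Therefore
$$\mu_\theta\le e^{\kappa\theta}\mu,\qquad|\partial_\theta^2\mu_\theta|\le\kappa^2e^{\kappa\theta}\mu .$$

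Put $\Psi(\theta)=\int\|\nabla f\|^2\mu_\theta$, $h(x)=\langle\nabla f(x),x-x^*\rangle$ and $H=\int h\mu$. Take $\theta=1/(2\kappa^2)$, so that $\theta\le\kappa\theta\le1/2$. Taylor's theorem gives
$$\Psi(\theta)\le\Psi(0)+\theta\Psi'(0)+\tfrac\theta2\Psi(0).$$
Since $h\ge0$, we also have
$$\int\big(f(x)-f(x_\theta)\big)\mu=\int_0^\theta\Big(\int h\mu_{s}\Big)ds\le\theta e^{1/2}H .$$

Integrate Lemma C.1 against $\mu$ and multiply by $e^\theta$. Since $4e^{\theta+1/2}\theta/(1-e^{-\theta})\le16$, we obtain $(1+\theta)\Psi(0)\le\Psi(\theta)+16H$. With the Taylor bound, this gives
$$\tfrac12\Psi(0)\le\Psi'(0)+32\kappa^2H .$$
Finally, $\Psi'(0)=-\int\langle\nabla\|\nabla f\|^2,x-x^*\rangle\mu$ by dominated convergence. ∎

The hypotheses on $\mu$ are invariant under affine changes of variables. We may therefore check them in the coordinates $u=A^{-1}(x-z)$, where $x^*$ becomes $u^*$.

**Lemma C.3.** *(i) For $u\sim p$, we have $\mathbb E\big[(\|u\|/\rho)\mathbf 1\{\|u\|>\rho\}\big]\le N^{-2}$.*

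*(ii) For each weight $\omega$, the function $\mu=\omega p$ is a probability density with $\|\nabla\log\mu\|\le Cmd$. If $\|u^*\|\le d+1$, it satisfies the hypotheses of Lemma C.2 with $\kappa=C_1md^2$.*

**Proof.** (i) Let $V_d$ be the volume of the unit ball. Then
$$\int_{\|s\|>1}\frac{\|s\|\,ds}{(1+\|s\|^2)^m}\le2^{d+1-m}\int_{\|s\|>1}\|s\|^{-2d-1}ds\le2^{d+1-m}V_d .$$
Integrating over $\|s\|\le1/2$ shows that the normalizing integral is at least $2^{-d}(4/5)^mV_d$. The ratio is at most $2^{2d+1}(5/8)^m\le N^{-2}$.

(ii) We have $1/2\le\omega\le3/2$, and $\int\omega p=1$ because $\chi$ is odd. Let $X=\langle u-u^*,\nabla\rangle$. Then
$$\frac{\mathcal D\mu}{\mu}=d+X\log\mu,\qquad\frac{\mathcal D^2\mu}{\mu}=(d+X\log\mu)^2+X^2\log\mu .$$
For $i=1,2$, the $i$-th derivative of $\log p$ has norm at most $Cm/(\rho+\|u\|)^i$. Also $\|u-u^*\|/(\rho+\|u\|)\le(d+1)/\rho\le Cd^2$.

The function $\log\omega_{j,\pm}$ depends only on $u_j$. Its $i$-th derivative is $O(\rho^{-i})$ and vanishes unless $|u_j|\le2\rho$, in which case $|u_j-u_j^*|\le d+2$.

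Hence $\|\nabla\log\mu\|\le Cmd$, $|X\log\mu|\le Cmd^2$ and $|X^2\log\mu|\le Cmd^4$. ∎

**Proof of Theorem 3.2(a).** Assumption 3 gives $\|\nabla f_t\|\le G$, so $U_t$ is $(\Lambda+2)G$-Lipschitz. Since $K\subset\mathbb B(0,2)$, we have $\|A\|\le2$. Thus both $U_t$ and $\tilde U_t(u)=U_t(z+Au)$ are $B$-Lipschitz.

Summing over the first $n$ rounds of the current epoch, define
$$P^\omega=\sum_t\int\nabla\tilde U_t\;\omega p,\qquad Q^\omega=\sum_t\int\langle\nabla\tilde U_t,u\rangle\,\omega p .$$
As long as $x^*\in K$, fact (F1) and Lemmas C.2 and C.3 give
$$Q^\omega-\langle P^\omega,u^*\rangle\ge\frac12\sum_t\int\|\nabla f_t(z+Au)\|^2\,\omega p\ \ge0 .\tag{6}$$

*Step 1: the estimates are accurate.* Condition on the past and on $y_t$. Then $u\sim p$, and given $u$, the product $\langle\hat g,\hat g'\rangle$ has mean $F(u)=\|\nabla f_t(z+Au)\|^2$. For $\mu=\omega p$, integration by parts gives
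$$-\int\nabla F\,\mu=\int F\,\nabla\mu,\qquad-\int\langle\nabla F,u\rangle\mu=\int F\,(d\cdot\mu+\langle u,\nabla\mu\rangle).$$
So $(\hat a,\hat b)$ is an unbiased estimate of the round-$t$ term of $(P^\omega,Q^\omega)$. By Lemma C.3(ii), its norm is at most $B\max\{1,\|u\|/\rho\}$.

Replace this estimate by $0$ whenever $\|u\|>\rho$. By Lemma C.3(i), this changes its mean by at most $B/N^2$, and with probability at least $1-1/N$ it changes none of the estimates.

The centered truncated estimates are martingale differences of norm at most $2B$. Apply (F4) to each of the $2d$ weights and each of the at most $N^2$ time intervals. With probability at least $1-2/N$,
$$\|\hat P^\omega-P^\omega\|\le\Delta_n\quad\text{and}\quad|\hat Q^\omega-Q^\omega|\le\Delta_n\tag{7}$$
for all weights in all rounds. We assume (7) in Steps 2 and 3.

*Step 2: there are few epochs.* We show by induction that $\mathbb B(x^*,1/N)\subset K$. Let $x$ lie in this ball and put $u_x=A^{-1}(x-z)$, so that $\|u_x\|\le d+1$. Since each $U_t$ is $B$-Lipschitz,
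$$|\langle P^\omega,u_x-u^*\rangle|\le nB/N\le\Delta_n .$$
With (6) and (7), this gives $\langle\hat P^\omega,u_x\rangle\le\hat Q^\omega+(d+3)\Delta_n$. Hence every cut has $\hat P^\omega\neq0$ and keeps $x$.

By (F1), each cut removes at least a fraction $1/e-1/4\ge1/9$ of the volume. The number of epochs is therefore at most $J=1+9d\log(2N)$.

*Step 3: if no cut is made, the gradients are small.* Suppose no cut is made in round $n$ of an epoch. Put $E=(4d+17)\Delta_n$. By (7),
$$\|P^\omega\|\le4Q^\omega+E\qquad\text{for all weights }\omega.\tag{8}$$
Let $P,Q$ be the corresponding sums for the constant weight $1$. For each $j$, they are the averages of the sums for $\omega_{j,+}$ and $\omega_{j,-}$. So (6) and (8) hold for them too.

The difference $u_j-2\rho(\omega_{j,+}(u)-\omega_{j,-}(u))$ vanishes when $\|u\|\le\rho$, and is always at most $|u_j|$ in absolute value. By Lemma C.3(i) and then (8),
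$$Q\le2\rho\sum_{j=1}^d\big(P^{\omega_{j,+}}-P^{\omega_{j,-}}\big)_j+B\le2\rho d\,(8Q+2E)+E=\frac Q2+\frac{9E}8 .$$
Thus $Q\le3E$ and $\|P\|\le13E$. Inserting these bounds in (6) gives
$$\sum_t\int\|\nabla f_t(z+Au)\|^2p\le2Q+2(d+1)\|P\|\le Cd^2\Delta_n .\tag{9}$$

*Step 4: summation.* The integral in (9) is the expectation of $\|g_t\|^2$ given the past and $y_t$. Inequality (9) covers every round of an epoch except the last, which contributes at most $G^2$. The epoch lengths sum to $N$, and the failure of (7) contributes at most $2G^2$ in expectation. By Cauchy–Schwarz,
$$R_N\le(J+2)G^2+Cd^2B\sqrt{JN\log(4dN^3)} .$$
Finally, $B\le C(G+1)^2d^6\log^2(2N)$ and $J\log(4dN^3)\le Cd^2\log^2(2N)$. ∎

## D Proofs for the Remaining Lower Bounds

All three bounds use one family of objectives. Let $S$ be as in Appendix B, and let $\Gamma(x)=\int_0^{\|x\|}S(s)\,ds$. For $\|x^*\|\le1$, $\|y\|\le1$, $0<\rho\le1/2$ and $0<\alpha\le1$, put
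$$\phi(x,y)=\Gamma(x)+\alpha\rho^2\,S\Big(\frac{\|x-x^*\|}{\rho}\Big)\Big(1+\Big\langle y,\frac{x-x^*}{\|x-x^*\|}\Big\rangle\Big).$$

The gradient of $\Gamma$ is a nonnegative multiple of $x$. It vanishes for $\|x\|\le1$ and has norm $1$ for $\|x\|\ge2$. So $\Gamma$ is coherent. The second term is nondecreasing along rays from $x^*$, so it is coherent too. The function $\phi$ is affine in $y$ and jointly $C$-smooth, uniformly in $d$ and $\rho$.

Write $q(x,y)=\nabla_x\phi(x,y)-\nabla\Gamma(x)$. Then $\|q\|\le C\alpha\rho$. Call $\mathbb B(x^*,2\rho)$ the *well*. Outside the well,
$$q(x,y)=\frac{\alpha\rho^2\,\Pi y}{\|x-x^*\|},\tag{10}$$
where $\Pi$ is the orthogonal projection onto $(x-x^*)^\perp$.

### D.1 Proof of Theorem 3.3(a)

Take $\alpha=1$ and $\rho=\frac14N^{-1/(d-2)}$. Let $W$ be a subspace of codimension two. Define an ideal run as follows.

- If $\|x_t\|\le2$, choose a unit vector $v_t\in W^\perp$ orthogonal to $x_t$, and answer $\nabla\Gamma(x_t)+\rho^2s_tv_t/3$.
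- Otherwise, answer $\nabla\Gamma(x_t)$.

Every answer has norm at least $\rho^2s_t/3$.

Draw $x^*$ uniformly from the unit ball of $W$. The ideal run does not depend on $x^*$, so some query lies in the well with probability at most $N(2\rho)^{d-2}\le1/2$. Fix an $x^*$ for which no query does.

Let $y_t=s_t\|x_t-x^*\|v_t/3$ in the first case and $y_t=0$ in the second. Then $\|y_t\|\le s_t$. Since $v_t\perp x_t-x^*$, equation (10) shows that the answers are the true gradients. ∎

If the discriminator sees $x_t$ first, it can choose the same $y_t$ against a randomized generator. The conclusion then holds with probability at least $1/2$.

### D.2 The Stochastic Instance

Take $\alpha=c/d$ with $c\le1$ small enough that $\|q\|\le\rho/d$. Draw $x^*$ uniformly from the unit ball. Draw the $y_t$ independently and uniformly from $\{\pm\mathbf e_1,\pm\mathbf e_2\}$, where $\mathbf e_j$ are the coordinate vectors.

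Each sample equals $\nabla\Gamma(x)\pm\mathbf e_j$ with probability $(1\pm dq_j(x,y))/(2d)$, for $j=1,\dots,d$. It is unbiased and has norm at most $2$. We may take the smoothness constant to be at least $2$, so this oracle is admissible whenever $G\ge LD$.

Outside the well, $q$ is odd in $y$ and $\mathbb E_y\|\Pi y\|^2\ge1/2$. There we have $\mathbb E_y\|\nabla_x\phi\|^2=\|\nabla\Gamma\|^2+\mathbb E_y\|q\|^2$. Treating $\|x\|\le2$ and $\|x\|>2$ separately gives
$$\mathbb E\|g_t\|^2\ge\frac{\alpha^2\rho^4}{18}\,\mathbb P(x_t\text{ is outside the well}).\tag{11}$$

The *null oracle* is the one with $q=0$. Under it, the queries are independent of $x^*$, and each lies in the well with probability at most $(2\rho)^d$.

### D.3 Proof of Theorem 3.3(b)

The law of one sample is affine in $q$. So outside the well, its average over $y_t$ is exactly the null law. The real and null runs can therefore be coupled to agree until the first query in the well.

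Take $\rho=\frac12(2N)^{-1/d}$. With probability at least $1/2$, none of the $N$ queries lies in the well. Now (11) gives $R_N\ge cd^{-2}N^{1-4/d}$. ∎

### D.4 Proof of Theorem 3.2(b)

Take $\rho=\frac14M^{-1/2}N^{-1/8}$. Since $N\ge M^4$, we have $M\rho\le1/4$.

Given $x$ and $x^*$, the likelihood ratio of a batch with respect to the null law is
$$\ell=\mathbb E_y\prod_{i=1}^M\big(1+\epsilon_i(y)\big),$$
where $\epsilon_i(y)=\pm dq_j(x,y)$ if the $i$-th sample is $\nabla\Gamma(x)\pm\mathbf e_j$.

Since $|\epsilon_i|\le\rho$, we always have $|\ell-1|\le2M\rho\le1/2$. Outside the well, the terms of odd degree cancel. There (10) gives
$$|\ell-1|\le\cosh\frac{M\rho^2}{\|x-x^*\|}-1\le\frac{M^2\rho^4}{\|x-x^*\|^2}.$$

For $\ell\ge1/2$ we have $-\log\ell\le1-\ell+(\ell-1)^2$. So for one batch, $\mathrm{KL}(\text{null}\,\|\,\text{real})\le\sup(\ell-1)^2$.

Under the null law, $x_t$ is independent of $x^*$. For every $x$, we have $\mathbb E\|x-x^*\|^{-4}\le d/(d-4)\le3$. By the chain rule and $d\ge6$, the divergence between the two joint laws of $x^*$ and the run is at most
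$$N\big(4M^2\rho^2(2\rho)^d+3M^4\rho^8\big)\le259\,NM^4\rho^8<0.01 .$$

By Pinsker's inequality, each $x_t$ lies in the well in the real run with probability at most $(2\rho)^d+0.1\le1/2$. Hence (11) gives
$$R_N\ge\frac{N\alpha^2\rho^4}{36}\ge\frac{c\sqrt N}{M^2d^2}.\qquad∎$$
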